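# Adversarial Loss of Random Deep Networks at Every Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Kumano, Kera, and Yamasaki bound the adversarial loss of a sufficiently wide random ReLU-like network by $\epsilon\beta_{p,q}\omega^{L/2}$. We determine how far this bound can be extended. For every width, depth, and pair of norms, we find the best bound that is linear in the budget $\epsilon$, up to universal constants.

For a vanilla network of depth $L$ and width $N>L$, the best bound is the infinite-width value multiplied by $\sqrt{1+kL/N}$, where $k$ is an explicit effective dimension of the norm pair. Width of order $kL$ is therefore necessary and sufficient. For trainable residual networks, width of order $k$ suffices at every depth. The upper bounds rest on an exact comparison: in expectation, no scalar output of a random network can be moved further than that of its own linearization, at any budget. We also show that a one-step attack attains the finite-width excess over an explicit range of budgets.

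## 1 Introduction

The mean field analysis of adversarial training in [1] starts from one estimate. Theorem 5.1 of [1] states that, in a sufficiently wide random network, an $\ell_p$ perturbation of size $\epsilon$ changes the output by at most $\epsilon\beta_{p,q}\omega^{L/2}$ in $\ell_q$ norm. The later results on weight variance, trainability, and capacity use this expression in place of the true loss.

The range of validity of the estimate is left open. No sufficient width is given, and three of the nine norm pairs have no bound. The experiments also show an asymmetry. Most pairs agree with the bound at width 100, whereas $(p,q)=(2,2)$ needs a width near 10,000 and exceeds the bound as depth grows.

This study gives matching lower and upper bounds with no assumption on the width. The results are as follows.

**Sharp order of the adversarial loss.** One formula covers all widths, depths, and norms, with or without shortcuts (Thm 5.1). It includes the three missing pairs.

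**Lower bound on the required width.** For vanilla networks with $N>L$, the mean field bound holds up to a constant exactly when $N\gtrsim kL$ (Cor 5.2). Here $k\asymp\min(d,K)$ for $(2,2)$, where $d$ and $K$ are the input and output dimensions. For the other five pairs treated in [1], $k$ is at most logarithmic.

**An attack that attains the excess.** In narrow deep networks, one backward pass finds a perturbation that exceeds the mean field bound by a factor of order $\sqrt{kL/N}$ (Thm 5.3).

**Comparison with the linearization.** The largest increase of a scalar output is dominated, with constant one, by that of the linearized network (Thm 4.1). This holds for every perturbation set and all independent symmetric weights.

## 2 Related work

**Lipschitz constants of random networks.** Geuchen et al. [7] bound the Lipschitz constant of a random ReLU network up to a factor exponential in depth. Dirksen et al. [5] find the sharp order of the $\ell_p$-Lipschitz constants for scalar outputs and zero biases, assuming $N\gtrsim dL^6\ln(eL)$. We study the loss around a given input, which is a smaller quantity, and we allow vector outputs and every width.

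**Adversarial examples in random networks.** Bartlett et al. [2] and Montanari and Wu [11] show that a gradient step finds adversarial examples at fixed depth. Our attack is analyzed by Gaussian conditioning [3], as in [11], but the depth may grow almost as fast as $\sqrt N$.

**Random matrices.** The Chevet–Gordon inequality [4, 8] gives the operator norms of a single Gaussian matrix up to a constant. Mourrat [12] treats the $\ell_\infty\to\ell_\infty$ norm of a product with a fixed number of factors. Pennington et al. [13] use free probability to show that the top squared singular value of a square Jacobian grows linearly with depth. That effect is the source of our finite-width term. Hanin and Nica [9] represent the Jacobian using independent random slopes.

## 3 Preliminaries

### 3.1 Setting

We use the model of [1]. The activation is $\phi(z)=uz$ for $z\ge0$ and $\phi(z)=vz$ for $z<0$, with $\alpha:=(u^2+v^2)/2>0$. The network $f:\mathbb R^d\to\mathbb R^K$ is given by $x_0=P^{\rm in}x$, $f(x)=P^{\rm out}x_L$, and
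$$h_l=W_lx_{l-1}+b_l,\qquad x_l=\begin{cases}\phi(h_l)&\text{(vanilla)},\\ x_{l-1}+P_l\phi(h_l)&\text{(residual)}.\end{cases}$$
Every hidden layer has width $N$. All entries are independent centered Gaussians. The variances are $1/d$ for $P^{\rm in}$, $1/N$ for $P^{\rm out}$ and $P_l$, $\sigma_w^2/N>0$ for $W_l$, and $\sigma_b^2\ge0$ for $b_l$. Set $\omega=\alpha\sigma_w^2$ for vanilla networks and $\omega=1+\alpha\sigma_w^2$ for residual networks.

Fix an input $x\ne0$. Let $D_l$ be the diagonal matrix of slopes of $\phi$ at $h_l$. At a zero pre-activation, an independent fair coin selects $u$ or $v$. The Jacobian is
$$J=P^{\rm out}A_L\cdots A_1P^{\rm in},\qquad A_l=D_lW_l\ \text{(vanilla)},\quad A_l=I+P_lD_lW_l\ \text{(residual)}.$$
Almost surely, $f$ is affine near $x$ with matrix $J$. Indeed, outside a null set, a zero pre-activation occurs only after a vanilla layer whose slopes all vanish. In that case $f$ is locally constant and $J=0$.

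The letters $c,C$ and the symbols $\lesssim,\asymp$ refer to positive universal constants.

### 3.2 Background

**Adversarial loss.** For $p,q\in[1,\infty]$, define
$$\mathcal L_{\rm adv}=\max_{\|\eta\|_p\le\epsilon}\|f(x+\eta)-f(x)\|_q,\qquad \Lambda=\sup_{\epsilon>0}\frac{\mathbb E\,\mathcal L_{\rm adv}}{\epsilon}.$$
Thus $\Lambda$ is the smallest number that can replace $\beta_{p,q}\omega^{L/2}$ in the bound of [1], read in expectation.

**Geometry of the norms.** Let $\gamma_n$ be a standard Gaussian vector in $\mathbb R^n$, and let $p^*$ be the conjugate exponent of $p$. Put
$$w_{\rm in}=\mathbb E\|\gamma_d\|_{p^*},\quad r_{\rm in}=\max_{\|\eta\|_p\le1}\|\eta\|_2,\quad w_{\rm out}=\mathbb E\|\gamma_K\|_q,\quad r_{\rm out}=\max_{\|y\|_{q^*}\le1}\|y\|_2,$$
$$\bar\beta=\frac{w_{\rm in}r_{\rm out}+r_{\rm in}w_{\rm out}}{\sqrt d},\qquad k=\min\Big(\frac{w_{\rm in}}{r_{\rm in}},\frac{w_{\rm out}}{r_{\rm out}}\Big)^2.$$
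Then $k\ge2/\pi$, and
$$\tfrac12\bar\beta\sqrt k\le w_{\rm in}w_{\rm out}/\sqrt d\le\bar\beta\sqrt k.\tag{1}$$

**Depth-to-width ratio.** Put
$$\nu=\alpha\sigma_w^2/\omega,\qquad \lambda=(1+\nu L)/N.$$
Vanilla networks have $\nu=1$. Residual networks have $\nu=1-1/\omega\le\ln\omega$.

## 4 Theoretical framework

### 4.1 Limitations of existing approaches

**Maximizing the Jacobian over inputs.** The derivation in [1] bounds the loss by $\epsilon\max_{x'}\|J(x')\|_{p,q}$, and then evaluates this maximum using the law of $J$ at one fixed input. These two quantities have different orders. By [5], in wide ReLU networks with one output, their ratio is of order $\sqrt{\ln(eL)}$ for $p\ge2$ and at least of order $\sqrt{d/\ln d}$ for $p=1$. The stated constants cannot be obtained through this maximum.

**Contracting each activation.** The contraction principle [10] controls the image of a set under a random layer, as in [6]. It charges every neuron the largest slope of $\phi$. For ReLU, this loses a factor $\sqrt2$ per layer relative to $\sqrt\omega$.

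### 4.2 Proposed framework

Let $M$ be the product $A_L\cdots A_1$ with all slopes replaced by independent fair choices from $\{u,v\}$, independent of the weights.

**Theorem 4.1 (Comparison with the linearization).** *Suppose only that all entries of the weight matrices and biases are independent and symmetric. For every width and depth, with or without shortcuts, the following hold.*

*(I) $J$ has the law of $P^{\rm out}MP^{\rm in}$.*

*(II) Let $B\subset\mathbb R^d$ be compact with $0\in B$, let $y\in\mathbb R^K$, and let $\Psi:[0,\infty)\to[0,\infty)$ be nondecreasing and convex. Then*
$$\mathbb E\,\Psi\Big(\max_{\eta\in B}y^\top\big(f(x+\eta)-f(x)\big)\Big)\le\mathbb E\,\Psi\Big(\max_{\eta\in B}y^\top J\eta\Big).$$

Part (I) is known for vanilla ReLU networks [2, 9]. The new statement is (II): crossing into other linear regions gives the adversary no advantage on average. The proof is in Appx. A. Like the proof of the contraction principle, it treats one neuron at a time. It avoids the loss per layer by reversing the incoming and outgoing weights of the neuron together.

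For Gaussian weights, define
$$\rho=\|M\gamma_N\|_2/\sqrt N,\qquad \mu=\mathbb E\rho.$$
Lemma B.1 shows that $e^{-C\lambda}\omega^{L/2}\le\mu\le\omega^{L/2}$. For a unit vector $y$, Thm 4.1 and the limit $\epsilon\to0$ give the exact value
$$\sup_{\epsilon>0}\frac1\epsilon\,\mathbb E\max_{\|\eta\|_p\le\epsilon}y^\top\big(f(x+\eta)-f(x)\big)=\frac{\mu\,w_{\rm in}}{\sqrt d}.$$
For this one-sided loss, the constants $1$ for $p=2$ and $\sqrt{2d/\pi}$ for $p=\infty$ from [1] are therefore valid at **every** width.

## 5 Analysis of adversarial loss

The proofs are in Appxs. B and C.

### 5.1 Matching lower and upper bounds

**Theorem 5.1 (Sharp order of the adversarial loss).** *For all $d,K,N,L\ge1$ and $p,q\in[1,\infty]$, in vanilla and residual networks,*
$$\Lambda\ \asymp\ \mathbb E\|J\|_{p,q}\ \asymp\ \mu\,\bar\beta\,\sqrt{1+k\min(\lambda,1)}.$$
*Moreover, $\Lambda\ge\mu\max(w_{\rm in}r_{\rm out},\,r_{\rm in}w_{\rm out})/\sqrt d$.*

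The constants do not depend on the slopes, the variances, or the input. Tab. 1 lists the nine standard cases.

**Table 1.** Asymptotic values of $\bar\beta$ and orders of $k$ for large $d,K$. The last three rows are blank in [1].

| $(p,q)$ | $\bar\beta$ | $k$ |
|---|---|---|
| $(1,1)$ | $\sqrt{2K^2/(\pi d)}+\sqrt{2K\ln(d)/d}$ | $\min(\ln d,K)$ |
| $(1,2)$ | $\sqrt{K/d}+\sqrt{2\ln(d)/d}$ | $\min(\ln d,K)$ |
| $(1,\infty)$ | $\sqrt{2\ln(K)/d}+\sqrt{2\ln(d)/d}$ | $\min(\ln d,\ln K)$ |
| $(2,\infty)$ | $1+\sqrt{2\ln(K)/d}$ | $\min(d,\ln K)$ |
| $(\infty,\infty)$ | $\sqrt{2d/\pi}+\sqrt{2\ln K}$ | $\min(d,\ln K)$ |
| $(2,2)$ | $1+\sqrt{K/d}$ | $\min(d,K)$ |
| $(2,1)$ | $\sqrt K+\sqrt{2K^2/(\pi d)}$ | $\min(d,K)$ |
| $(\infty,2)$ | $\sqrt{2d/\pi}+\sqrt K$ | $\min(d,K)$ |
| $(\infty,1)$ | $\sqrt{2dK/\pi}+K\sqrt{2/\pi}$ | $\min(d,K)$ |

For $(2,2)$, the entry equals $\beta_{2,2}$ of [1]. In the first five rows, $\beta_{p,q}$ is the first summand. The last assertion of Thm 5.1 shows that the second summand cannot be omitted when it is the larger one. This happens for $(1,\infty)$ whenever $d>K$.

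### 5.2 Width required for the mean field bound

**Corollary 5.2 (Width threshold).** *If $\lambda\le1$, then*
$$\Lambda\asymp\bar\beta\,\omega^{L/2}\sqrt{1+\frac{k(1+\nu L)}N}.$$
*If $k\lambda\le1$ and $q\in\{1,2,\infty\}$, then*
$$\Lambda\le\big(1+C(k\lambda)^{1/3}\big)\,\bar\beta\,\omega^{L/2}.$$

In the range $\lambda\le1$, **the mean field bound holds up to a constant if and only if $N\gtrsim k(1+\nu L)$**. Among the six pairs treated in [1], only $(2,2)$ has a threshold that is linear in $\min(d,K)$, and its excess grows with depth. Both facts agree with the experiments reported there.

Shortcuts change the threshold. The trainability condition of [1] requires $\omega^L$ to be at most a constant $M_0$. A residual network then has $\nu L\le\ln M_0$. Hence **trainable residual networks need width of order $k$ at every depth, whereas vanilla networks need width of order $kL$**.

### 5.3 One attack step exceeds the mean field bound

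The lower bound in Thm 5.1 comes from the limit $\epsilon\to0$. The next theorem shows that the excess persists at explicit budgets.

**Theorem 5.3 (Lower bound at finite budgets).** *Consider vanilla networks with $\sigma_b=0$ and $\|x\|_2=\sqrt d$. Along any sequence of parameters with*
$$L\to\infty,\qquad \frac{L^2}N\to0,\qquad\frac N{kL}\to0,\qquad\frac{\epsilon\,w_{\rm in}L^{3/2}}{\sqrt{dN}}\to0,$$
*one forward and one backward pass yield a perturbation with $\|\eta\|_p\le\epsilon$ such that, with probability tending to one,*
$$\|f(x+\eta)-f(x)\|_q\ge(1-o(1))\,\epsilon\,\omega^{L/2}\,w_{\rm in}w_{\rm out}\sqrt{\frac L{dN}}.$$

By (1) and Cor 5.2, this attack is optimal up to a constant. For example, take $d=K=N$ and $(p,q)=(2,2)$. Every budget $\epsilon=o(\|x\|_2L^{-3/2})$ gives a loss of at least $(1-o(1))\sqrt L\,\epsilon\,\omega^{L/2}$, while the mean field value is $2\epsilon\,\omega^{L/2}$.

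## 6 Limitations

The results concern networks at initialization and do not cover weight sharing. Below the width threshold, we determine $\Lambda$ only up to a universal factor. We do not claim that the linear bound is attained at large budgets. Thm 5.3 is proved only for vanilla networks with zero biases and $L=o(\sqrt N)$.

## 7 Conclusions

For the one-sided change of a single output, the width assumption in the bound of [1] can be removed entirely. For vector outputs it cannot, and the exact cost is a factor of order $\sqrt{1+k\lambda}$ when $\lambda\le1$. This factor separates the norm pairs from each other and separates vanilla from residual networks.

## A Derivation of Thm 4.1

For a continuous function $F$ on $B$, write $S(F)=\max_BF-F(0)$.

**Lemma A.1.** *For continuous functions $U,V$ on $B$,*
$$\Psi(S(U\vee V))+\Psi(S(U\wedge V))\le\Psi(S(U))+\Psi(S(V)).$$

*Proof.* Let $\bar U,\bar V$ be the maxima, and assume $\bar U\ge\bar V$ without loss of generality. Then
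$$S(U\vee V)=\bar U-\max(U(0),V(0)),\qquad S(U\wedge V)\le\bar V-\min(U(0),V(0)).$$
If $U(0)\ge V(0)$, the right sides are $S(U)$ and $S(V)$. Otherwise they are $\bar U-V(0)$ and $\bar V-U(0)$. These two numbers lie in $[S(V),S(U)]$ and have sum $S(U)+S(V)$. Monotonicity and convexity of $\Psi$ give the claim. ∎

*Proof of Thm 4.1.* Number the $LN$ neurons layer by layer. Let $\pi_1,\dots,\pi_{LN}$ be the independent slopes used in $M$. In the hybrid network $f^{[j]}$, each neuron $i\le j$ applies $\phi$, and each neuron $i>j$ multiplies its pre-activation by $\pi_i$. Then $f^{[LN]}=f$, and $f^{[0]}$ is affine with matrix $P^{\rm out}MP^{\rm in}$.

Fix $j$, and let $h$ be the pre-activation of neuron $j$ as a function of the input. Everything downstream of this neuron in $f^{[j]}$ is affine. Hence
$$f^{[j]}=H+\zeta\,\phi(h),\qquad f^{[j-1]}=H+\zeta\,\pi_jh.$$
Here $H$ is the output with the activation of neuron $j$ set to zero. The vector $\zeta\in\mathbb R^K$ does not depend on the input and is linear in the outgoing weights of neuron $j$. These weights form a column of $W_{l+1}$ or $P^{\rm out}$ in a vanilla network, and a column of $P_l$ in a residual network. The slope $\pi_j$ is independent of $(H,\zeta,h)$.

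Negate the incoming weights, the bias, and the outgoing weights of neuron $j$, and reverse its coin. This flip preserves the joint law, fixes $H$, and sends $(\zeta,h)$ to $(-\zeta,-h)$.

(I) The chain-rule Jacobian of $f^{[j]}$ at $x$ is $\nabla H+\tau\zeta\nabla h$, where $\tau\in\{u,v\}$ is the slope of neuron $j$. The flip fixes $\nabla H$ and $\zeta\nabla h$, and it exchanges the two values of $\tau$. Replacing $\tau$ by $\pi_j$ therefore preserves the law. Iterating over $j$ proves (I). This argument applies to any fixed input, including zero, and with $P^{\rm in}$ replaced by the identity.

(II) Define $U=y^\top(H+u\zeta h)$ and $V=y^\top(H+v\zeta h)$, evaluated at $x+\eta$. One of the functions $z\mapsto\phi(z)$ and $z\mapsto-\phi(-z)$ is $\max(uz,vz)$, and the other is $\min(uz,vz)$. Since $y^\top\zeta$ does not depend on $\eta$, the function $y^\top f^{[j]}(x+\cdot)$ and its flipped version are $U\vee V$ and $U\wedge V$ in some order.

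The function $y^\top f^{[j-1]}(x+\cdot)$ equals $U$ or $V$ according to $\pi_j$. Lemma A.1 thus gives
$$\mathbb E\,\Psi\big(S(y^\top f^{[j]}(x+\cdot))\big)\le\mathbb E\,\Psi\big(S(y^\top f^{[j-1]}(x+\cdot))\big).$$
Iterate over $j$ and apply (I). ∎

## B Derivation of Thm 5.1 and Cor 5.2

### B.1 Preliminary

We use two standard Gaussian facts [10].

- **Sudakov–Fernique.** Of two centered Gaussian processes, the one with smaller increment variances has the smaller expected supremum.
- **Concentration.** If $F$ is $r$-Lipschitz, then $\operatorname{Var}F(\gamma_n)\le r^2$. Also, $\mathbb P(F(\gamma_n)>\operatorname{med}F+rt)\le\mathbb P(\gamma_1>t)$ for $t\ge0$.

Let $G$ be a standard Gaussian $K\times N$ matrix. Let $T\subset\mathbb R^N$ be compact, with $R=\max_{t\in T}\|t\|_2$. The Chevet–Gordon inequality reads
$$\mathbb E\max_{t\in T}\|Gt\|_q\le c_q\Big(r_{\rm out}\,\mathbb E\max_{t\in T}\gamma_N^\top t+w_{\rm out}R\Big),\tag{2}$$
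with $c_q=1$ for $q\in\{1,2,\infty\}$ and $c_q=\sqrt2$ otherwise.

To check the constants, compare $y^\top Gt$ with $c_q(r_{\rm out}\gamma_N^\top t+R\gamma_K^\top y)$ by Sudakov–Fernique, where $y$ ranges over the extreme points of the $\ell_{q^*}$ ball. In general,
$$\|yt^\top-y't'^\top\|_F\le r_{\rm out}\|t-t'\|_2+R\|y-y'\|_2.$$
For $q\in\{1,2,\infty\}$, all extreme points have length $r_{\rm out}$. The square of the left side then equals $r_{\rm out}^2\|t-t'\|_2^2+(t^\top t')\|y-y'\|_2^2$.

In the next two proofs, we divide each factor of $M$ by $\sqrt\omega$. A factor then has the form
$$A=\sqrt{1-\nu}\,I+\sqrt\nu\,Y\bar W.$$
Here $\bar W$ has $\mathcal N(0,1/N)$ entries, and $Y=\bar D$ (vanilla) or $Y=P_l\bar D$ (residual). The diagonal entries of $\bar D$ are independent, with $\mathbb E\bar D_i^2=1$ and $\bar D_i^2\le2$. In both cases $\mathbb EYY^\top=\mathbb EY^\top Y=I$.

**Lemma B.1.** *For $1\le m\le8N$, we have $\|\rho\|_{L^m}\le e^{Cm\lambda}\omega^{L/2}$. Also, $e^{-C\lambda}\omega^{L/2}\le\mu\le\omega^{L/2}$.*

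*Proof.* For a unit vector $e$, the law of $Z=\|Ae\|_2^2$ does not depend on $e$, and $\mathbb EZ=1$. Hence
$$\rho^2\overset{d}{=}N^{-1}\|\gamma_N\|_2^2\,Z_1\cdots Z_L,\tag{3}$$
with independent factors. Let $V=N^{-1}\sum_i\bar D_i^2\xi_i^2$, where the $\xi_i$ are independent standard Gaussians. We have
$$\mathbb E(\bar D_1^2\xi_1^2)^j\le2^{j-1}(2j-1)!!\le\prod_{i=0}^{j-1}(1+5i).$$
The right side is the $j$-th moment of a Gamma variable with mean one and shape $1/5$. Expanding $V^j$ and comparing with an average of $N$ such variables gives
$$\mathbb EV^j\le\prod_{i=0}^{j-1}(1+5i/N)\le(1+5j/N)^j.$$

For vanilla networks, $Z\overset d=V$. For residual networks, $Z\overset d=\|\sqrt{1-\nu}\,e+\sqrt{\nu V/N}\,\gamma_N\|_2^2$. The noncentral chi-square moment formula then gives
$$\mathbb E[Z^n\mid V]=\sum_{j=0}^n\binom nj(1-\nu)^{n-j}(\nu V)^j\prod_{i=n-j}^{n-1}(1+2i/N).$$
In both cases, for integers $1\le n\le4N$,
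$$\mathbb EZ^n\le\big(1-\nu+\nu(1+2n/N)(1+5n/N)\big)^n\le e^{C\nu n^2/N}.$$
The first factor in (3) has $n$-th moment at most $(1+2n/N)^n$. Taking $n=\lceil m/2\rceil$ proves the moment bound. Finally, $\mathbb E\rho^2=1$, so Hölder's inequality gives $(\mathbb E\rho^4)^{-1/2}\le\mathbb E\rho\le1$. ∎

**Lemma B.2.** *The largest singular value $s$ of $M$ satisfies $\mathbb Es\ge c\mu\sqrt{N\min(\lambda,1)}$.*

*Proof.* Let $M_l$ be the product of the first $l$ factors, and let $Q_l=M_lM_l^\top$. If $Q_{l-1}$ has eigenvalues $q_i$ and orthonormal eigenvectors $e_i$, then
$$\operatorname{tr}Q_l^2=\sum_{i,j}q_iq_j\big((Ae_i)^\top Ae_j\big)^2,$$
where $A$ is the $l$-th factor. Condition on $Q_{l-1}$. For $i=j$, the squared inner product has mean at least one. For $i\ne j$, the Gaussian vector $\bar We_j$ is independent of $(Y,\bar We_i)$. The mean is therefore at least
$$\frac\nu N\,\mathbb E\|Y^\top Ae_i\|_2^2=\frac\nu N\Big(1-\nu+\frac\nu N\mathbb E\|Y^\top Y\|_F^2\Big)\ge\frac\nu N.$$
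Since $\mathbb E\operatorname{tr}Q_{l-1}=N$, it follows that
$$\mathbb E\operatorname{tr}Q_l^2\ge(1-\nu/N)\,\mathbb E\operatorname{tr}Q_{l-1}^2+\nu N.$$
Starting from $Q_0=I$, we obtain
$$\mathbb E\operatorname{tr}Q_L^2\ge N^2\big(1-(1-1/N)(1-\nu/N)^L\big)\ge N^2(1-e^{-\lambda}).\tag{4}$$

Suppose first that $\lambda\le2$. Projection onto the top singular direction gives $\rho\ge s|\gamma_1|/\sqrt N$, with $\gamma_1$ independent of $s$. Lemma B.1 with $m=\max(6,1/\lambda)$ yields $\|s\|_{L^6}\le C\sqrt{N\lambda}$. Since $\operatorname{tr}Q_L=N\,\mathbb E[\rho^2\mid M]$, it also yields $\|\operatorname{tr}Q_L\|_{L^4}\le CN$. By (4) and Hölder's inequality,
$$cN^2\lambda\le\mathbb E[s^2\operatorname{tr}Q_L]\le(\mathbb Es)^{1/2}\|s\|_{L^6}^{3/2}\|\operatorname{tr}Q_L\|_{L^4}.$$
Thus $\mathbb Es\ge c\sqrt{N\lambda}\ge c\mu\sqrt{N\lambda}$.

If $\lambda>2$, choose $0\le L_0<L$ with $1\le(1+\nu L_0)/N\le2$. Apply the remaining factors to the top left singular vector of $M_{L_0}$. This shows that $\mathbb Es$ is at least $(\mathbb E\sqrt Z)^{L-L_0}$ times its value at depth $L_0$. By (3), $\mu$ changes by exactly that factor. The claim follows from the first case. ∎

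### B.2 Main derivation

The matrices $M$ and $M^\top$ have the same singular values. Hence, by Thm 4.1(I), for fixed $y$ and $\eta$,
$$J^\top y\overset d=\|y\|_2\,\rho\,\gamma_d/\sqrt d,\qquad J\eta\overset d=\|\eta\|_2\,\rho\,\gamma_K/\sqrt d,\tag{5}$$
where the Gaussian vectors are independent of $\rho$.

**Lower bound.** Almost surely, $\mathcal L_{\rm adv}/\epsilon\to\|J\|_{p,q}$ as $\epsilon\to0$. Fatou's lemma gives $\Lambda\ge\mathbb E\|J\|_{p,q}$. Choosing $y$ and $\eta$ of maximal Euclidean length in (5) gives
$$\mathbb E\|J\|_{p,q}\ge\mu\max(w_{\rm in}r_{\rm out},r_{\rm in}w_{\rm out})/\sqrt d\ge\mu\bar\beta/2.$$

Next, write $J\overset d=GMG'/\sqrt{Nd}$ with independent standard Gaussian matrices $G,G'$. Let $e,e'$ be the top left and right singular vectors of $M$. Given $M$, $Ge$, and $G'^\top e'$, the conditional mean of $GMG'$ is $s\,(Ge)(G'^\top e')^\top$. Jensen's inequality, Lemma B.2, and (1) give
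$$\mathbb E\|J\|_{p,q}\ge\frac{w_{\rm in}w_{\rm out}\,\mathbb Es}{\sqrt{Nd}}\ge c\mu\bar\beta\sqrt{k\min(\lambda,1)}.$$

**Upper bound.** Fix $\epsilon$, and let
$$T=\big\{(x_L(x+\eta)-x_L(x))/\sqrt N:\ \|\eta\|_p\le\epsilon\big\},\qquad R=\max_{t\in T}\|t\|_2.$$
The matrix $G=\sqrt NP^{\rm out}$ is independent of $T$, and $\mathcal L_{\rm adv}=\max_{t\in T}\|Gt\|_q$. Let $X=\max_{t\in T}(Gt)_1$ be the largest increase of the first output. Thm 4.1(II) with $\Psi(z)=z^m$, together with (5), gives
$$\|X\|_{L^m}\le\frac\epsilon{\sqrt d}\,\|\rho\|_{L^m}\,\big\|\|\gamma_d\|_{p^*}\big\|_{L^m}\qquad(m\ge1).\tag{6}$$
In particular, $\mathbb EX\le\epsilon\mu w_{\rm in}/\sqrt d$.

Higher moments in (6) control $R$. Let $n_m=\|(\gamma_1)_+\|_{L^m}\ge c\sqrt m$. The set $T$ contains zero and a point of length $R$, so $\|X\|_{L^m}\ge n_m\|R\|_{L^m}$. The median of $\|\gamma_d\|_{p^*}$ is at most $2w_{\rm in}$, so concentration bounds the last factor of (6) by $2w_{\rm in}+r_{\rm in}n_m$. Therefore
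$$\mathbb ER\le\frac\epsilon{\sqrt d}\,\|\rho\|_{L^m}\Big(r_{\rm in}+\frac{Cw_{\rm in}}{\sqrt m}\Big).$$
Apply (2) conditionally on $T$, and use (1). For every $m\ge1$,
$$\Lambda\le c_q\,\|\rho\|_{L^m}\,\bar\beta\,\big(1+C\sqrt{k/m}\big).\tag{7}$$
If $\lambda>1$, take $m=1$. If $\lambda\le1$, take $m=1/\lambda\le N$, for which Lemma B.1 gives $\|\rho\|_{L^m}\le C\mu$. This proves Thm 5.1. ∎

The first statement of Cor 5.2 follows because $\mu\asymp\omega^{L/2}$ when $\lambda\le1$. For the second, take $m=\max(1,k^{1/3}\lambda^{-2/3})\le N$ in (7). Both $m\lambda$ and $\sqrt{k/m}$ are then at most $C(k\lambda)^{1/3}$, and Lemma B.1 completes the proof. ∎

## C Derivation of Thm 5.3

By homogeneity, assume $\alpha=\sigma_w^2=1$. Then $|u|,|v|\le\sqrt2$. In this section, vectors in $\mathbb R^N$ carry the normalized inner product $\langle y,y'\rangle=y^\top y'/N$, with norm $|y|$. Put
$$a=\epsilon w_{\rm in}/\sqrt{dN},\qquad\theta=2a\sqrt L.$$
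The hypotheses imply $L\theta\to0$ and $k\to\infty$.

**The attack.** Draw an independent standard Gaussian vector $g_L$, and backpropagate it:
$$z_l=D_lg_l,\qquad g_{l-1}=W_l^\top z_l.$$
Choose $\eta$ to maximize $\langle g_0,P^{\rm in}\eta\rangle$ over $\|\eta\|_p\le\epsilon$. Let $\delta_l=x_l(x+\eta)-x_l(x)$.

The matrix $P^{\rm out}$ is independent of $\delta_L$. Since $k\to\infty$, concentration gives $\|P^{\rm out}\delta_L\|_q=(1+o_P(1))w_{\rm out}|\delta_L|$. It suffices to prove
$$|\delta_L|^2\ge(1-o_P(1))La^2.\tag{8}$$

**The clean passes.** Apply Thm 4.1(I) to the layers above $l$, with input $x_l$ and output row $g_L^\top$. It shows that $g_l$ is independent of $P^{\rm in}$ and of the first $l$ layers. It also shows that $g_l$ is distributed as a standard Gaussian vector times an independent scalar. By Lemma B.1, that scalar has second moment one and fourth moment $1+O(L/N)$.

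The variable $|x_l|^2$ has the law (3) at depth $l$. Thus each of $|x_l|^2$, $|g_l|^2$, and $|z_l|^2$ has mean one and variance $O(L/N)$. Since $L^2/N\to0$, Chebyshev's inequality shows that they are all $1+o_P(1)$, uniformly in $l$.

Set $a_l=\langle g_l,\delta_l\rangle$. Because $g_0$ is independent of $P^{\rm in}$, concentration gives
$$a_0=\epsilon\|(P^{\rm in})^\top g_0\|_{p^*}/N=(1+o_P(1))a.$$
The Euclidean case of (2), applied to $P^{\rm in}$, gives $\mathbb E|\delta_0|\le a(1+\sqrt{N/k})=o(\theta)$.

**Recursion for the perturbation.** Write $\delta_l=\kappa_lx_l+e_l$ with $e_l\perp x_l$, and let $s_l=|e_l|$.

The two clean passes reveal only $W_lx_{l-1}$ and $W_l^\top z_l$, and each query vector is determined by earlier answers. Conditionally on these answers, the block of $W_l$ from $x_{l-1}^\perp$ to $z_l^\perp$ is a fresh Gaussian block, independently over $l$. We may therefore construct independent standard Gaussian vectors $\xi_l$, independent of both passes, such that
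$$\Delta_l:=W_le_{l-1}=t_lz_l+s_{l-1}\xi_l,$$
where taking the inner product with $z_l$ gives
$$t_l|z_l|^2=a_{l-1}-\kappa_{l-1}\langle g_{l-1},x_{l-1}\rangle-s_{l-1}\langle z_l,\xi_l\rangle.\tag{9}$$
When $\kappa_{l-1}>-1$, piecewise linearity of $\phi$ gives
$$\delta_l=\kappa_{l-1}x_l+D_l\Delta_l+R_l,\qquad a_l=a_{l-1}+\langle g_l,R_l\rangle,\tag{10}$$
with
$$R_{l,i}=(u-v)\big(-\operatorname{sgn}(h_{l,i})\Delta_{l,i}-(1+\kappa_{l-1})|h_{l,i}|\big)_+.$$

**Error terms.** In layer $l$, put $n_i=|g_{l,i}|+|\xi_{l,i}|$ and $\xi_i'=-\operatorname{sgn}(h_{l,i})\xi_{l,i}$. Let $I_l=\{i:|h_{l,i}|\le4\theta n_i\}$, and define
$$X_l=\frac1N\sum_{i\in I_l}n_i^2,\qquad Y_l=\sup_{0\le r\le2\theta}\Big|\frac1N\sum_ig_{l,i}(r\xi_i'-|h_{l,i}|)_+\Big|.$$
Let $E_l$ be the sum of the absolute values of
$$|D_l\xi_l|^2-1,\quad\langle z_l,\xi_l\rangle,\quad\langle D_lz_l,D_l\xi_l\rangle,\quad\langle x_l,D_l\xi_l\rangle,\quad\langle x_l,D_lz_l\rangle,\quad\langle x_{l-1},g_{l-1}\rangle.$$
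The first of these is an average of independent centered variables. Each of the others is linear in $\xi_l$, $g_l$, or $g_{l-1}$, with coefficients independent of that vector. Hence $\mathbb EE_l^2\le C/N$.

Condition on $x_{l-1}$, with $|x_{l-1}|\ge1/2$. The coordinates of $h_l$ then have density at most one and are independent of $(g_l,\xi_l)$. The conditional mean of $X_l$ is thus at most $C\theta$. Also,
$$Y_l\le\int_0^{2\theta}\Big|\frac1N\sum_ig_{l,i}\,\xi_i'\,\mathbf 1\{r\xi_i'>|h_{l,i}|\}\Big|\,dr.$$
The integrand has conditional second moment at most $Cr/N$, because the coordinates of $g_l$ are uncorrelated. The conditional mean of $Y_l$ is thus at most $C\theta^{3/2}/\sqrt N$.

By Markov's inequality, $L\theta\to0$, and $L^2/N\to0$,
$$\sum_lX_l=o_P(1),\qquad\sum_lY_l=o_P(a),\qquad L\sum_lE_l^2=o_P(1).\tag{11}$$
The last estimate implies $\sum_lE_l=o_P(1)$ and $\theta\max_lE_l=o_P(a)$.

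**Induction over layers.** Work on an event of probability $1-o(1)$ on which all the $o_P$ estimates above hold with deterministic $o$ bounds. We show by induction that
$$s_l\le\theta,\qquad|\kappa_l|\le\theta,\qquad|a_l-a|\le a/2.\tag{12}$$
This holds for $l=0$. Assume it holds for all layers before $l$.

By (9), $t_l=a_{l-1}+o(a)$, so $|t_l|\le2a\le\theta$ and $|\Delta_{l,i}|\le2\theta n_i$. Consequently $R_l$ is supported on $I_l$. On that set, $|R_{l,i}|$ and $|x_{l,i}|$ are at most $C\theta n_i$. Therefore
$$|R_l|^2+|\langle D_l\Delta_l,R_l\rangle|+|\langle x_l,R_l\rangle|\le C\theta^2X_l.$$

Removing $t_lz_l$ from $\Delta_l$ changes $R_{l,i}$ by at most $Ca|g_{l,i}|\mathbf 1\{i\in I_l\}$. After this removal, the inner product with $g_l$ is at most $CY_l$ in absolute value, by the choice $r=s_{l-1}/(1+\kappa_{l-1})$. Substituting these bounds into (10) gives
$$|a_l-a_{l-1}|\le C(aX_l+Y_l),\qquad|\kappa_l-\kappa_{l-1}|\le C\theta(X_l+E_l),$$
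$$\big|s_l^2-s_{l-1}^2-t_l^2|D_lz_l|^2\big|\le C\theta^2(X_l+E_l).$$

Since $|z_l|^2=\langle g_l,D_lz_l\rangle$, we have
$$1-o(1)\le|z_l|^4/|g_l|^2\le|D_lz_l|^2\le2|z_l|^2\le2+o(1).$$
Sum the three recursions over the layers up to $l$, and use (11). Uniformly in $l$,
$$a_l=(1+o(1))a,\qquad\kappa_l=o(\theta),\qquad la^2-o(\theta^2)\le s_l^2\le2la^2+o(\theta^2).$$
Because $2La^2=\theta^2/2$, these estimates imply (12) at layer $l$ and close the induction. At $l=L$ they give $|\delta_L|^2\ge s_L^2\ge(1-o(1))La^2$, which is (8). ∎
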